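# Oracle Multiplicative Shrinkage in Linear Regression: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplying the ordinary least squares estimator by a suitable matrix lowers its mean squared error. Theorem 1 of Asimit, Cidota, Chen and Asimit (2025) describes the best scalar, diagonal and unrestricted multipliers and ranks their errors. The setting is a fixed design of full rank with i.i.d. centered errors of positive finite variance, and the multipliers are oracles, meaning that they depend on the true parameters. We obtain the minimizers, their uniqueness, the minimal errors, the ranking and its equality cases from one identity and three substitutions. The unrestricted case of the theorem is false as printed, and the resulting estimator can be worse than least squares. We prove that case with the correct, classical, rank-one minimizer, and we determine exactly when the printed one agrees with it. The same identity gives the oracle tuning of linear shrinkage and slab regression.

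*Keywords and phrases:* Linear regression; Shrinkage estimation; Orthogonality principle.

*JEL classification:* C13, C20

## 1 Introduction

It has been understood since Stein (1956) and James and Stein (1961) that an unbiased estimator may be improved by pulling it towards the origin. In regression, a direct way to do so is to multiply the *Ordinary Least Squares (OLS)* estimator by a non-random matrix. The multiplier with the smallest *Mean Squared Error (MSE)* in a given class depends on the unknown parameters. It serves as a benchmark and as a template for plug-in estimators.

Asimit, Cidota, Chen and Asimit (2025), henceforth ACCA, consider three classes: scalar, diagonal and arbitrary matrices. Their Theorem 1, which we take as their main theorem, solves the three problems and compares the optimal errors. Its proof treats each class separately. It uses a spectral decomposition, matrix differentiation, the solvability criterion for Sylvester equations and an inequality derived from $\phi$-divergences. Our aim is to replace these arguments by a single one.

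We make three contributions, all for oracle estimators under Assumption 2.1 below. *First*, we prove the whole theorem from one identity, with no auxiliary lemma, differentiation or matrix inversion formula. *Second*, we show that Parts iii) and iv) need a correction, because the Sylvester equation printed in Part iii) does not in general give the minimizer. Thus, we prove Parts i) and ii) as stated by ACCA, and Parts iii) and iv) with the true minimizer. We also prove what remains valid of the printed version. *Third*, we apply the same identity to the linear and slab estimators of ACCA.

### 1.1 Literature Review

The three minimizers are classical. The scalar and diagonal ones are discussed, for data in canonical form, by Hocking et al. (1976), and the diagonal one corresponds to the optimal generalized ridge estimator of Hoerl and Kennard (1970). The unrestricted one is the minimum MSE linear estimator of Theil (1971) and Rao (1971); see also Farebrother (1975). Matsuda (2022, Section 3.3) gives an analogous linear oracle for a Gaussian mean matrix.

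The inequality in Lemma 1 of ACCA is that of Milne (1925). It is also the series-parallel inequality for resistors, and its derivation from a minimum principle belongs to the theory of parallel sums (Anderson and Duffin, 1969). ACCA already observe that the non-strict ranking follows from the nesting of the three classes.

The idea behind our proof is the orthogonality principle of linear estimation (Luenberger, 1969, Chapter 4), which Ledoit and Wolf (2004) also use to interpret covariance shrinkage. We claim neither this principle nor the minimizers as new. Our part is to write the principle as one identity that checks optimality and evaluates the optimum at the same time, for all three classes.

References to numbered statements of ACCA concern the first version deposited at City Research Online. We have not examined the later manuscript under the same record. The description of their package *savvySh* (version 0.1.1, March 2026) still defines the unrestricted estimator through a Sylvester equation.

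Section 2 states the results and compares the proofs, Section 3 gives two counterexamples to the printed statement, and Section 4 concludes. The proofs are in the *Supplementary material*, where Appendix I.1 is the complete proof of the main theorem.

## 2 Main Results

Multiplicative shrinkage is treated in Section 2.1 and the Sylvester equation in Section 2.2. Section 2.3 covers the linear and slab estimators, and Section 2.4 compares the proofs. We work in the model of ACCA and make explicit that the error variance is positive.

**Assumption 2.1.** *We observe $y=X\beta+\epsilon$, where $X\in\Re^{n\times(p+1)}$ is non-random and $\Sigma:=X^TX\succ0$. The entries of $\epsilon$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.*

Write $Z:=\widehat\beta^{OLS}=\beta+\Sigma^{-1}X^T\epsilon$, so that

$$
\mathbb E Z=\beta,\qquad V:=\operatorname{Cov}(Z)=\sigma^2\Sigma^{-1}\succ0 .
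$$

These two moments are all that the proofs use. Coordinates are indexed by $0\le k\le p$, $I$ is the identity matrix, and $\|\cdot\|$ is the Euclidean norm. We put $\sigma_k:=(\Sigma^{-1})_{kk}$, which is positive because $\Sigma^{-1}\succ0$. Finally, $MSE(\widehat\beta):=\mathbb E\|\widehat\beta-\beta\|^2$ and $M_0^*:=MSE(Z)=\operatorname{Tr}(V)>0$.

### 2.1 Multiplicative Shrinkage

Let $\mathcal D_1\subseteq\mathcal D_2\subseteq\mathcal D_3$ be the spaces of scalar, diagonal and arbitrary real matrices of size $p+1$.

**Theorem 1.** *Under Assumption 2.1, for each $j\in\{1,2,3\}$ the function $D\mapsto MSE(DZ)$ has exactly one minimizer $G_j$ over $\mathcal D_j$. The minimizers and the minimal values $M_j^*$ are as follows.*

*i) $G_1=a^*I$, where*

$$
a^*=\frac{\beta^T\beta}{\beta^T\beta+M_0^*}\in[0,1),\qquad M_1^*=\frac{\beta^T\beta\,M_0^*}{\beta^T\beta+M_0^*}.
$$

*ii) $G_2=\operatorname{diag}(b^*)$, where*

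$$
b_k^*=\frac{\beta_k^2}{\beta_k^2+\sigma^2\sigma_k}\in[0,1),\qquad M_2^*=\sum_{k=0}^p b_k^*\sigma^2\sigma_k .
$$

*iii) $G_3=C^*$, where*

$$
C^*=\frac{\beta\beta^T\Sigma}{\sigma^2+\beta^T\Sigma\beta},\qquad M_3^*=\frac{\sigma^2\,\beta^T\beta}{\sigma^2+\beta^T\Sigma\beta}.
$$

*iv) $M_3^*\le M_2^*\le M_1^*<M_0^*$. Moreover, $M_2^*=M_1^*$ if and only if $\beta_k^2/\sigma_k$ does not depend on $k$, and $M_3^*=M_2^*$ if and only if $C^*$ is diagonal.*

The proof establishes the stronger statement that

$$
MSE(DZ)=\operatorname{Tr}(G_jV)+\mathbb E\|(D-G_j)Z\|^2\qquad\text{for all }D\in\mathcal D_j. \tag{2.1}
$$

This also measures the gaps in Part iv). For example, $j=2$ and $D=G_1$ give

$$
M_1^*-M_2^*=\sum_{k=0}^p(a^*-b_k^*)^2(\beta_k^2+\sigma^2\sigma_k),
$$

which is Milne's inequality with its remainder.

### 2.2 The Sylvester Equation

Part iii) of Theorem 1 in ACCA asserts that the minimizer over $\mathcal D_3$ solves $\Sigma^{-1}C+C\beta\beta^T=\beta\beta^T$, and that its MSE is the value of

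$$
F(C):=\sigma^2\operatorname{Tr}(C^T\Sigma^{-1}C)+\|(C-I)\beta\|^2 .
$$

Two slips lead to this assertion. The covariance of $CZ$ is $CVC^T$, whereas their (I.2) uses $C^TVC$. The factor $\sigma^2$ is then lost in their (I.3).

The next result shows what the Sylvester equation does solve. For $\tau>0$, put

$$
S_\tau:=\big(\tau\Sigma^{-1}+\|\beta\|^2I\big)^{-1}\beta\beta^T .
$$

**Proposition 1.** *Let Assumption 2.1 hold.*

*i) The equation $\tau\Sigma^{-1}C+C\beta\beta^T=\beta\beta^T$ has the unique solution $S_\tau$. In particular, the matrix proposed by ACCA is $S_1$.*

*ii) The unique minimizer of $F$ over $\mathcal D_3$ is $S_{\sigma^2}$. Further, $F(S_{\sigma^2})\le M_2^*$, with equality if and only if $S_{\sigma^2}$ is diagonal.*

*iii) $S_1$ minimizes $MSE(CZ)$ over $\mathcal D_3$ if and only if either $\beta=0$, or $\sigma^2=1$ and $\beta$ is an eigenvector of $\Sigma$.*

Hence, once $\sigma^2$ is restored, the printed claims are true statements about $F$. They are not in general true of the MSE, as Section 3 illustrates.

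### 2.3 Linear Shrinkage and Slab Regression

Let $\widetilde\Sigma:=\operatorname{diag}(\Sigma)$, and let $(\lambda_l,u_l)$, $0\le l\le p$, be the eigenvalues of $\Sigma$ with orthonormal eigenvectors. For $u\ne0$ and $\mathcal L\subseteq\{0,\dots,p\}$, the linear, slab and generalized slab estimators of ACCA are

$$
\widehat\beta^{LSh}(\rho):=(1-\rho)Z+\rho\widetilde\Sigma^{-1}X^Ty,\qquad
\widehat\beta^{SR}(\mu):=(\Sigma+\mu uu^T)^{-1}X^Ty,
$$

$$
\widehat\beta^{GSR}(\boldsymbol\mu):=\Big(\Sigma+\sum_{l\in\mathcal L}\mu_lu_lu_l^T\Big)^{-1}X^Ty .
$$

Here $\rho\in\Re$, and the penalties range over $[0,\infty]$. An infinite penalty is understood as a limit, and $\sigma^2/0:=\infty$. ACCA use the first estimator without an intercept, which changes only the number of coordinates.

**Corollary 1.** *Let Assumption 2.1 hold.*

*i) Suppose that $\Sigma$ is not diagonal. Put $d:=\sigma^2\operatorname{Tr}(\Sigma^{-1}-\widetilde\Sigma^{-1})$ and $t_3:=\|(I-\widetilde\Sigma^{-1}\Sigma)\beta\|^2$. Then $d>0$, and the MSE of $\widehat\beta^{LSh}$ is minimized only at $\rho^*=d/(d+t_3)$, where it equals $M_0^*-d^2/(d+t_3)$.*

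*ii) Put $a_m:=u^T\Sigma^{-m}u$. The MSE of $\widehat\beta^{SR}$ is minimized only at $\mu^*=\sigma^2/(u^T\beta)^2$, where it equals*

$$
M_0^*-\frac{\sigma^4a_2}{\sigma^2a_1+(u^T\beta)^2}.
$$

*iii) The MSE of $\widehat\beta^{GSR}$ is minimized only at $\mu_l^*=\sigma^2/(u_l^T\beta)^2$, $l\in\mathcal L$, where it equals*

$$
M_0^*-\sum_{l\in\mathcal L}\frac{\sigma^4\lambda_l^{-2}}{\sigma^2\lambda_l^{-1}+(u_l^T\beta)^2}.
$$

Part iii) agrees with Theorem 7 i) of ACCA. Part i) agrees with their Theorem 3, except that their $t_3$ contains the square of $I-\widetilde\Sigma^{-1}\Sigma$ in place of its Gram matrix. The two coincide when $\Sigma$ has a constant diagonal. Part ii) confirms that the optimal slab estimator beats OLS, but it corrects the penalty in their (2.24). For $\Sigma=\lambda I$ and $\|u\|=1$, that formula gives $\lambda\mu^*$ instead of $\mu^*$.

### 2.4 Comparative Description of the Proofs

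The proof in ACCA is not the only benchmark. The shortest route that we can assemble from the classical material of Section 1.1 has four stages:

1. Split the MSE into variance and squared bias, and minimize the resulting quadratics for $\mathcal D_1$ and $\mathcal D_2$.
2. For $\mathcal D_3$, complete a matrix square and invert $V+\beta\beta^T$ by the Sherman–Morrison formula.
3. Substitute each minimizer back into its quadratic to find the minimum.
4. Compare the three minima.

Appendix I.1 replaces the first three stages by one identity and three linear checks. No quadratic is minimized, nothing is inverted, and each minimum is the linear expression $\operatorname{Tr}(G_jV)$. The fourth stage, including its equality cases, then follows from uniqueness. The saving over ACCA is substantial, while the saving over the classical route, which is already elementary, is smaller. We know of no shorter complete proof.

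## 3 Numerical Examples

Both examples have $p=1$, and all values are exact.

The *first* example isolates the missing factor $\sigma^2$. Take $\Sigma=I$, $\beta=(1,0)^T$ and $\sigma^2=1/9$. Then $S_1=\operatorname{diag}(1/2,0)$ and

$$
F(S_1)=MSE(S_1Z)=\tfrac1{36}+\tfrac14=\tfrac5{18}.
$$

The *second* example isolates the transposition. Take $\Sigma=\operatorname{diag}(1,1/7)$, $\beta=(1,1)^T$ and $\sigma^2=1$. Then $S_1=x\beta^T$ with $x=(1/3,1/9)^T$, and

$$
MSE(S_1Z)=\|x\|^2\beta^TV\beta+\|\beta-2x\|^2=\tfrac{80}{81}+\tfrac{58}{81}=\tfrac{46}{27}.
$$

**Table 1: Optimal errors and the error of the printed solution**

| Example | $M_0^*$ | $M_1^*$ | $M_2^*$ | $M_3^*$ | $F(S_1)$ | $MSE(S_1Z)$ |
|---|---|---|---|---|---|---|
| First | $2/9$ | $2/11$ | $1/10$ | $1/10$ | $5/18$ | $5/18$ |
| Second | $8$ | $8/5$ | $11/8$ | $14/15$ | $10/9$ | $46/27$ |

In the first example, the printed solution is worse than OLS, so the printed Parts iii) and iv) both fail. In the second, it is worse than scalar shrinkage, and $F$ understates its error.

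## 4 Conclusions

Under Assumption 2.1, one identity gives the three oracle multipliers, their errors and their ranking, as well as the oracle tuning of the linear and slab estimators. The best unrestricted multiplier is the explicit matrix $C^*$, so no Sylvester equation has to be solved. These results concern oracles only. We make no claim about the plug-in estimators or the asymptotic theorems of ACCA.

# Supplementary material

## I Proofs

### I.1 Proof of Theorem 1

*The identity.* For any matrices $D$ and $G$, consider the errors $x=DZ-\beta$, $g=GZ-\beta$ and $e=Z-\beta$. Like any three vectors, they satisfy

$$
\|x\|^2=e^Tg+\|x-g\|^2+(2x-g-e)^Tg .
$$

Here $x-g=(D-G)Z$ and $2x-g-e=(2D-G-I)Z$. Since $g=Ge-(I-G)\beta$, we have $\mathbb E[ge^T]=GV$ and

$$
R(G):=\mathbb E[gZ^T]=GV-(I-G)\beta\beta^T .
$$

Taking expectations gives

$$
MSE(DZ)=\operatorname{Tr}(GV)+\mathbb E\|(D-G)Z\|^2+\operatorname{Tr}\big((2D-G-I)^TR(G)\big). \tag{I.1}
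$$

*Three substitutions.* Let $G_1,G_2,G_3$ be the matrices displayed in Parts i)–iii). Their definitions give

$$
\begin{aligned}
\operatorname{Tr}R(G_1)&=a^*M_0^*-(1-a^*)\beta^T\beta=0,\\
R(G_2)_{kk}&=b_k^*\sigma^2\sigma_k-(1-b_k^*)\beta_k^2=0\quad\text{for all }k,\\
R(G_3)&=\frac{\sigma^2\beta\beta^T}{\sigma^2+\beta^T\Sigma\beta}-\Big(1-\frac{\beta^T\Sigma\beta}{\sigma^2+\beta^T\Sigma\beta}\Big)\beta\beta^T=0 .
\end{aligned}
$$

For $D\in\mathcal D_j$, the matrix $2D-G_j-I$ is scalar if $j=1$ and diagonal if $j=2$. Hence, for $G=G_j$, the last term of (I.1) vanishes in all three cases, which proves (2.1).

*Parts i)–iii).* Because $V\succ0$, we have $\mathbb E\|HZ\|^2\ge\operatorname{Tr}(HVH^T)>0$ for every $H\neq0$. By (2.1), $G_j$ is therefore the unique minimizer over $\mathcal D_j$, and $M_j^*=\operatorname{Tr}(G_jV)$. These traces are the stated values.

*Part iv).* Put $\mathcal D_0:=\{I\}$. Since $\mathcal D_{j-1}\subseteq\mathcal D_j$, we have $M_j^*\le M_{j-1}^*$. By uniqueness, equality holds exactly when $G_j\in\mathcal D_{j-1}$. For $j=1$ this never happens, as $a^*<1$. For $j=2$ it means that $b_k^*$ does not depend on $k$, or equivalently that $\beta_k^2/\sigma_k$ does not. For $j=3$ it means that $C^*$ is diagonal. ∎

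### I.2 Proof of Proposition 1

*Part i).* Any solution satisfies $C=\tau^{-1}\Sigma(\beta-C\beta)\beta^T$, so it has the form $x\beta^T$. If $\beta=0$, then $C=0=S_\tau$, which is indeed a solution. If $\beta\ne0$, then $x\beta^T$ is a solution exactly when $(\tau\Sigma^{-1}+\|\beta\|^2I)x=\beta$.

*Part ii).* Let $S=S_{\sigma^2}$. For every $H$,

$$
F(S+H)-F(S)=\operatorname{Tr}(H^TVH)+\|H\beta\|^2+2\operatorname{Tr}\big(H^T(VS+S\beta\beta^T-\beta\beta^T)\big).
$$

The last term is zero by Part i), and the first is positive for $H\ne0$. Thus, $S$ is the unique minimizer. For diagonal $D$ we have $F(D)=MSE(DZ)$, so the minimum of $F$ over $\mathcal D_2$ is $M_2^*$. It follows that $F(S)\le M_2^*$, with equality exactly when $S\in\mathcal D_2$.

*Part iii).* By Theorem 1, we must decide when $S_1=C^*$. Both matrices vanish if $\beta=0$. Otherwise, their row spaces are spanned by $\beta^T$ and $(\Sigma\beta)^T$, respectively, so equality requires $\Sigma\beta=\lambda\beta$ for some $\lambda>0$. In that case,

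$$
S_1=\frac{\lambda\beta\beta^T}{1+\lambda\|\beta\|^2},\qquad C^*=\frac{\lambda\beta\beta^T}{\sigma^2+\lambda\|\beta\|^2},
$$

and these agree exactly when $\sigma^2=1$. ∎

### I.3 Proof of Corollary 1

Fix a matrix $K\ne0$ and put $t^*:=\operatorname{Tr}(KV)/\mathbb E\|KZ\|^2$. Apply (I.1) with $D=I-tK$ and $G=I-t^*K$. The matrix $2D-G-I$ is a multiple of $K$, and

$$
\operatorname{Tr}\big(K^TR(G)\big)=\operatorname{Tr}(KV)-t^*\mathbb E\|KZ\|^2=0 .
$$

Therefore,

$$
MSE\big((I-tK)Z\big)=M_0^*-t^*\operatorname{Tr}(KV)+(t-t^*)^2\,\mathbb E\|KZ\|^2. \tag{I.2}
$$

*Part i).* Since $X^Ty=\Sigma Z$, we have $\widehat\beta^{LSh}(\rho)=(I-\rho K)Z$ with $K=I-\widetilde\Sigma^{-1}\Sigma\neq0$. Direct multiplication gives

$$
KV=\sigma^2(\Sigma^{-1}-\widetilde\Sigma^{-1}),\qquad KVK^T=\sigma^2\big(\Sigma^{-1}-2\widetilde\Sigma^{-1}+\widetilde\Sigma^{-1}\Sigma\widetilde\Sigma^{-1}\big).
$$

Both matrices have trace $d$, because $\operatorname{Tr}(\widetilde\Sigma^{-1}\Sigma\widetilde\Sigma^{-1})=\operatorname{Tr}(\widetilde\Sigma^{-1})$. Hence $d=\operatorname{Tr}(KVK^T)>0$ and $\mathbb E\|KZ\|^2=d+t_3$, and (I.2) gives the claim.

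*Part ii).* Take $K=\Sigma^{-1}uu^T$ and $t=\mu/(1+\mu a_1)$. Then $(\Sigma+\mu uu^T)(I-tK)=\Sigma$, so $\widehat\beta^{SR}(\mu)=(I-tK)Z$. The map $\mu\mapsto t$ is a bijection from $[0,\infty]$ onto $[0,1/a_1]$. Moreover,

$$
\operatorname{Tr}(KV)=\sigma^2a_2,\qquad \mathbb E\|KZ\|^2=a_2\big(\sigma^2a_1+(u^T\beta)^2\big).
$$

Thus, $1/t^*=a_1+(u^T\beta)^2/\sigma^2$, which corresponds to $\mu=\mu^*$, and (I.2) applies.

*Part iii).* The estimator is $DZ$, where

$$
D=I-\sum_{l\in\mathcal L}s_lu_lu_l^T,\qquad s_l=\frac{\mu_l}{\lambda_l+\mu_l}\in[0,1],
$$

and distinct penalties give distinct matrices. Let $G$ correspond to $\boldsymbol\mu^*$, so that $s_l^*=\sigma^2\lambda_l^{-1}/\big(\sigma^2\lambda_l^{-1}+(u_l^T\beta)^2\big)$. Then $2D-G-I$ is a linear combination of the matrices $u_lu_l^T$ with $l\in\mathcal L$, and for these indices

$$
u_l^TR(G)u_l=(1-s_l^*)\sigma^2\lambda_l^{-1}-s_l^*(u_l^T\beta)^2=0 .
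$$

The last term of (I.1) vanishes, so $G$ is the unique minimizer. The minimum is $\operatorname{Tr}(GV)=M_0^*-\sum_{l\in\mathcal L}s_l^*\sigma^2\lambda_l^{-1}$, as stated. ∎
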